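\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}

\begin{document}

\title{Jain States Do Not Contain All of Their Quasiholes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the particle entanglement of Jain's composite fermion states, the standard wavefunctions for the quantum Hall fractions $p/(2p+1)$. Sterdyniak, Regnault and Bernevig conjectured in 2010 that the reduced density matrix of $A\le N/2$ of the $N$ particles has the largest possible range: all projected states of $A$ composite fermions in $p$ effective Landau levels. We disprove this for every $p\ge 2000$ and all large $N$. The conjecture fails as soon as $A\ge 6.28\,Np^{-1/3}$, so no fixed fraction can replace $1/2$. Its analogue with four attached flux quanta fails already at filling $3/13$. Before projection to the lowest Landau level we find the exact threshold: the range is full if and only if $A\le N/p$.
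\end{abstract}

\section{Introduction}

A wavefunction of $N$ particles becomes a matrix once $A$ of the particles index the rows and the others index the columns. The rank of this \emph{flattening} is the number of levels in the particle entanglement spectrum. This number is widely used to identify fractional quantum Hall phases, because the column space of a model ground state appears to consist of all its quasihole states with $A$ particles. One inclusion is easy. The other, known as \emph{saturation}, rests mostly on numerical evidence.

In this work we consider the Jain states~\cite{jain}, which describe the most prominent sequence of observed fractions, $\nu=p/(2p+1)$. They are defined by
\[
\Psi=P_{\mathrm{LLL}}\big(\Delta^2\,\Phi\big),\qquad \Delta=\prod_{i<j}(x_i-x_j),
\]
where $\Phi$ is the Slater determinant of $p$ filled Landau levels and $P_{\mathrm{LLL}}$ projects onto the lowest Landau level. Sterdyniak, Regnault and Bernevig~\cite{srb} computed the flattenings at $\nu=2/5$ for $N\le10$ and at $\nu=3/7$ for $N=9$. Each time the column space contained every projected composite fermion state in $p$ levels. They conjectured that this holds throughout the series $p/(2p+1)$.

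The difficulty is the projection. It has a large kernel, so a state that is missing before projection may coincide afterwards with one that is present. Even to show that a projected state is nonzero, one must control a signed sum over all permutations.

Our flattening viewpoint follows the separation of the Jastrow and Slater ans\"atze by Zweig and Bruna~\cite{zb}. They flatten the product of a symmetric function and a Slater determinant, and they keep only the entries in which one group of particles has odd exponents and the other has even exponents. On those entries the matrix is diagonal, and can be compared with the limited rank that Slater determinants supply. The state $\Delta^2\Phi$ is such a product. We bound what its Slater factor can supply to the flattening, and we work modulo $2$, with an odd/even split that resembles theirs, to build a quasihole state that needs more.

\paragraph{Main Contribution:} We settle the conjecture in the negative, and determine where saturation stops before projection.
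\begin{itemize}
\item For $p\ge2000$ and large $N$, the Jain state at $\nu=p/(2p+1)$ is nonzero and is not saturated for any $6.28\,Np^{-1/3}\le A\le N/2$.
\item For every $p\ge2$, the unprojected state is saturated exactly when $A\le N/p$. For $p=2$ this proves saturation up to the half cut for the Halperin spin-singlet states.
\item At $\nu=3/13$, the projected state is not saturated for $N/3+3\le A\le N/2$.
\end{itemize}

\section{Related Work}

\subsection{Entanglement Counting}

The quasihole count was given as an upper bound for the rank in~\cite{zhsr}, and the particle entanglement spectrum was introduced in~\cite{srb}, following Li and Haldane~\cite{lh}. Further numerical evidence for saturation appears in~\cite{ar,rss}. For Laughlin states on the sphere, which are the case $p=1$, the authors of~\cite{gea} reduced saturation to the injectivity of a clustering map. That map is the Foulkes--Howe map for powers of binary forms, whose maximal rank was recently proved by Raicu, Sam, Weyman and Yang~\cite[Theorem 1.4]{rswy}. Theirs is the closest rigorous result to ours. For $p\ge2$ we know of no earlier general result. Recent work on Halperin states uses the count as a bound that need not be attained~\cite{hlhf}.

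\subsection{Composite Fermion States}

Projection is known to create linear dependencies among composite fermion states~\cite{srb,mlv}. The usual way to recognize a nonzero state is through its dominant monomial, or root configuration~\cite{rbh}. For the dense states that we need, the projection annihilates the expected root. Our Lemma~\ref{lem:cluster} adapts the root argument by working modulo $2$.

\subsection{Dunkl Operators}

Our positive result uses Dunkl operators~\cite{dunkl,ddo}. The kernel in Lemma~\ref{lem:kernel} is a polynomial specialization of Sahi's nonsymmetric Cauchy kernel~\cite{sahi}. The generating function in its proof is Dunkl's~\cite{dunkl98}, and the complete intersection argument is modeled on Chmutova and Etingof~\cite{ce}.

\section{Preliminaries and Main Theorem}

\subsection{Jain States}

We work on the sphere. Let $\cP_k$ be the polynomials in $x$ of degree at most $k$, identified with forms of degree $k$ in $(u,v)$ through $x=u/v$. This is the lowest Landau level at flux $k$. We write $\partial=d/dx$, $\theta=x\partial$ and $(z)_r=z(z-1)\cdots(z-r+1)$.

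Fix an even integer $m\ge2$, integers $n\ge p\ge2$, and $N=pn$. The lowest $p$ Landau levels at flux $n-p$ form the space $\cP_{n-1}\otimes\C^p$, where the basis vector $\varepsilon_j\in\C^p$, $0\le j<p$, stands for $\bar u^j\bar v^{p-1-j}$. Let $\Phi$ be the Slater determinant of a basis of this space. The \emph{unprojected Jain state} is
\[
\Psi^{\mathrm{un}}=\Delta^m\,\Phi .
\]
If $\C^p$ is read as a spin, this is the $SU(p)$-singlet Halperin state. It has degree $d=m(N-1)+n-1$ in each variable.

Up to a constant, the exact projection to the lowest Landau level replaces $\bar u,\bar v$ by $\partial_u,\partial_v$. So it is the map $\pi:\cP_d\otimes\C^p\to\cP_{d-p+1}$ given by
\begin{equation}\label{eq:pi}
\pi(f\otimes\varepsilon_j)=\pi_jf,\qquad \pi_j=\partial^j\circ(d-\theta)_{p-1-j}.
\end{equation}
The \emph{Jain state} at filling $p/(mp+1)$ is $\Psi=\pi^{\otimes N}\Psi^{\mathrm{un}}$.

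\subsection{Flattenings}

Let $N=A+B$ with $A,B\ge1$. The column space of the flattening is
\[
\cS_A=\operatorname{span}\{\Psi(\,\cdot\,,y): y\in\C^B\}.
\]
It is also the range of the $A$-particle reduced density matrix. Define $\cS_A^{\mathrm{un}}$ from $\Psi^{\mathrm{un}}$ in the same way, contracting the last $B$ copies of $\C^p$ with arbitrary covectors.

Removing $B$ particles releases $mB$ flux quanta. The quasihole spaces before and after projection are therefore
\[
\cQ^{\mathrm{un}}_A=\Delta^m\cdot\textstyle\bigwedge^A(\cP_{n-1+mB}\otimes\C^p),\qquad \cQ_A=\pi^{\otimes A}\cQ_A^{\mathrm{un}}.
\]
By Laplace expansion, every element of $\cS^{\mathrm{un}}_A$ is a linear combination of functions
\begin{equation}\label{eq:laplace}
\Delta(x)^m\prod_{i,l}(x_i-y_l)^m\cdot f_1\wedge\dots\wedge f_A,\qquad f_i\in\cP_{n-1}\otimes\C^p.
\end{equation}
Hence $\cS^{\mathrm{un}}_A\subseteq\cQ^{\mathrm{un}}_A$ and $\cS_A\subseteq\pi^{\otimes A}\cS_A^{\mathrm{un}}\subseteq\cQ_A$.

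\subsection{Theorem Statement}

The authors of~\cite{srb} use the exact projection and the cuts $A\le N/2$. In our notation their conjecture reads as follows.

\begin{conjecture}[\cite{srb}]\label{conj}
For $m=2$, every $p$ and every $A\le N/2$, we have $\cS_A=\cQ_A$.
\end{conjecture}

\begin{theorem}\label{thm:main}
Let $m=2$, $p\ge2000$ and $n\ge100p$. Then
\[
\cS_A\ne\cQ_A\qquad\text{whenever}\qquad 6.28\,Np^{-1/3}\le A\le N/2 .
\]
Moreover, for any fixed $m$ and $p$, we have $\Psi\ne0$ for all but finitely many $n$.
\end{theorem}

Since $6.28\cdot2000^{-1/3}<0.499$, the range contains $A=\lfloor N/2\rfloor$. The last assertion ensures that the conjecture does not fail merely because the state vanishes. Before projection we have a complete answer.

\begin{theorem}\label{thm:un}
For all $m,p,n$ as above, $\cS^{\mathrm{un}}_A=\cQ^{\mathrm{un}}_A$ if and only if $A\le N/p$.
\end{theorem}

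\subsection{Orbitals as Differential Operators}

An orbital $f\in\cP_k\otimes\C^p$ defines a differential operator $D_f:h\mapsto\pi(hf)$. Let $\cD_k$ be the space of these operators. For any operators $D_1,\dots,D_A$ put
\[
[D_1,\dots,D_A]=\sum_{\sigma\in S_A}\operatorname{sgn}(\sigma)\,D_{\sigma(1)}\otimes\dots\otimes D_{\sigma(A)} .
\]
Then $\pi^{\otimes A}(F\cdot f_1\wedge\dots\wedge f_A)=[D_{f_1},\dots,D_{f_A}]F$, so that
\begin{align}
\cQ_A&=\operatorname{span}\{[D_1,\dots,D_A]\Delta^m: D_i\in\cD_{n-1+mB}\},\label{eq:Q}\\
\cS_A&\subseteq\operatorname{span}\{[D_1,\dots,D_A](P\Delta^m): D_i\in\cD_{n-1},\ P\text{ a polynomial}\}.\label{eq:S}
\end{align}
We give $x^i\partial^j$ the \emph{weight} $i-j$.

\begin{lemma}\label{lem:ops}
The map $f\mapsto D_f$ is injective. Every operator in $\cD_k$ has the form $\sum_{j<p}g_j(x)\partial^j$ with $\deg g_j\le k+j$. Conversely, $\cD_k$ contains every operator of order less than $p$ whose terms have weight at most $k-p+1$.
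\end{lemma}

\begin{proof}
The space $\cD_k$ is spanned by the operators $\pi_j\circ x^{\mu+j}$ with $0\le\mu+j\le k$. These have order less than $p$ and weight $\mu\le k$, which gives the second claim.

Such an operator sends $x^{l-\mu}$ to $(l+j)_j\,(d-l-j)_{p-1-j}\,x^l$. At $l=-1-i$ this polynomial in $l$ vanishes for $j>i$ but not for $j=i$. So the operators of a given weight are linearly independent, which gives the first claim.

If $\mu\le k-p+1$, they are indexed by all $j<p$ with $\mu+j\ge0$. The same set indexes the basis $x^{\mu+j}\partial^j$ of the operators of weight $\mu$ and order less than $p$. This gives the third claim.
\end{proof}

\section{Proof Sketch}

By~\eqref{eq:S}, a column of the flattening is obtained by differentiating a multiple of $\Delta^2$ fewer than $p$ times in each variable. The Slater determinant has room for only about $n$ variables with any given number of derivatives. So among $A$ variables, the average number of derivatives is at most about $p-A/2n$. At the half cut this is $3p/4$. Quasihole states have many more orbitals available and obey no such bound.

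To detect the difference after projection, we bring $c$ particles to one point. There $\Delta^2$ vanishes to order $c(c-1)$, so a nonzero Taylor coefficient of much lower degree proves that many derivatives were used. We need one cluster that certifies $p-o(p)$ derivatives per particle. Many copies of it, placed far apart, then form a quasihole state outside the column space.

The main step is to show that such a cluster is nonzero. We would like to lower every exponent of the monomial $x_1^2x_2^4\cdots x_{c-1}^{2c-2}$ of $\Delta(x_0,\dots,x_{c-1})^2$ by almost $p$, but the first exponents are too small. So we first raise those to large \emph{odd} values, and keep all the others \emph{even}. Modulo $2$, an operator of low order can read the last binary digits of an exponent. This prevents the antisymmetrization from mixing the two groups, and a single permutation survives.

That $\Psi\ne0$ follows by showing that a suitable coefficient is a polynomial in $n$ and evaluating it at $n=1$. For Theorem~\ref{thm:un}, we reduce the flattening to a Cauchy-type kernel whose column space is stable under Dunkl operators.

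\section{Proof}

We take $m=2$ and $p\ge2000$ in Sections~\ref{sec:cluster}--\ref{sec:bound}. The two subsections after them apply to all $m$ and $p$.

\subsection{Building the dense cluster}\label{sec:cluster}

\begin{lemma}\label{lem:cluster}
There are an integer $c\le p^{4/3}$, operators $E_0,\dots,E_{c-1}$ of order less than $p$ with polynomial coefficients, and exponents $0\le\lambda_i<2c$, such that $x^\lambda$ has a nonzero coefficient in $[E_0,\dots,E_{c-1}]\Delta^2$ and
\begin{equation}\label{eq:degree}
|\lambda|<c(c-1)-c\,\big(p-3.1\,p^{2/3}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $s$ be a power of two with $2^{-1/2}\le sp^{-2/3}\le2^{1/2}$. The convex function $z+2z^{-1/2}$ is less than $3.1$ at $z=2^{\pm1/2}$, so
\begin{equation}\label{eq:s}
s+2p/\sqrt s<3.1\,p^{2/3}<p .
\end{equation}
Put $t=p-s$ and $c=\lceil p\sqrt s/2\rceil$, so that $p\le c\le p^{4/3}$. Let $t'$ be the odd element of $\{t,t+1\}$. For $0\le i<c$ define
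\[
\beta_i=2\lfloor 2i/s\rfloor+\begin{cases}t'&2i<t,\\0&2i\ge t,\end{cases}
\qquad k_i=2i+\beta_i,\qquad \lambda_i=k_i-t .
\]
Thus $k_i$ is odd for $2i<t$ and even for $2i\ge t$, and $\lambda_i\ge0$ in both cases. In the first case $\lambda_i\le4i+1<2p\le2c$. In the second, $\lambda_i<2c+2p/\sqrt s-t<2c$ by~\eqref{eq:s}. Also
\[
\frac1c\sum_i\beta_i\le\frac{2(c-1)}s+\frac{p^2}{2c}\le\frac{2p}{\sqrt s}.
\]
Since $|\lambda|=c(c-1)-c(p-s)+\sum_i\beta_i$, we obtain~\eqref{eq:degree} from~\eqref{eq:s}.

The exponents have the following property:
\begin{equation}\label{eq:mono}
i<j\ \text{ and }\ k_i\equiv k_j \pmod s\quad\Longrightarrow\quad k_i<k_j\ \text{ and }\ \beta_i<\beta_j .
\end{equation}
Indeed, $k_i$ and $k_j$ have the same parity, so $i$ and $j$ fall under the same case and $\beta_i\le\beta_j$. Equality would give $0<k_j-k_i=2(j-i)<s$, which is impossible.

Now let
\[
\chi_i(z)=\binom{z-k_i+s-1}{s-1},\qquad E_i=\partial^t\circ\chi_i(\theta)\circ x^{\beta_i}.
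\]
The operator $E_i$ has order $t+s-1=p-1$. Because $(1+X)^s\equiv1+X^s\pmod 2$, the parity of $\binom z{s-1}$ is $s$-periodic in $z\in\mathbb Z$. So $\chi_i(z)$ is odd exactly when $z\equiv k_i\pmod s$.

Write $C(e)$ for the coefficient of $x^e$ in $\Delta^2$. The coefficient of $x^\lambda$ in $[E_0,\dots,E_{c-1}]\Delta^2$ is the nonzero number $\prod_i(k_i)_t$ times the integer
\begin{equation}\label{eq:sum}
\sum_\sigma\operatorname{sgn}(\sigma)\prod_i\chi_{\sigma(i)}(k_i)\cdot C\big((k_i-\beta_{\sigma(i)})_i\big).
\end{equation}
A term is even unless $k_{\sigma(i)}\equiv k_i\pmod s$ for all $i$. Suppose $\sigma\ne\mathrm{id}$ has this property. By~\eqref{eq:mono} and the strict rearrangement inequality in each residue class,
\[
\sum_i(k_i-\beta_{\sigma(i)})^2>\sum_i(k_i-\beta_i)^2=\|2\delta\|^2,\qquad\delta=(0,1,\dots,c-1).
\]
Every exponent vector of $\Delta^2$ is a sum of two permutations of $\delta$, so it has norm at most $\|2\delta\|$. The term of $\sigma$ therefore vanishes. The identity contributes $C(2\delta)=1$. Hence~\eqref{eq:sum} is odd.
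\end{proof}

\subsection{From clusters to quasihole states}

Let $M\ge1$ and $Mc\le A\le N/2$. Divide the $A$ variables into $M$ groups of size $c$ and $A-Mc$ groups of size one. Attach the point $w_r=rR$ to the $r$th group, where $R>0$. We define a linear functional $\Gamma$ on polynomials in $A$ variables. In a group of size $c$ it extracts the Taylor coefficient of $\prod_i(x_i-w_r)^{\lambda_i}$, and in a group of size one it evaluates at $w_r$.

\begin{lemma}\label{lem:present}
For large $R$, the functional $\Gamma$ is nonzero on $\cQ_A$.
\end{lemma}

\begin{proof}
Let $e_r=2c$ for a group of size $c$, and let its local operators be the $E_i$ translated to $w_r$. For a group of size one let $e_r=1$, and let its local operator be the identity. Since $\lambda_i<2c$, in group $r$ the functional $\Gamma$ sees the coefficients of an operator $\sum_jg_j\partial^j$ only modulo $(x-w_r)^{e_r}$.

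For each local operator of group $r$, use Hermite interpolation to choose an operator whose coefficients agree with its coefficients modulo $(x-w_r)^{e_r}$ and vanish modulo $(x-w_{r'})^{e_{r'}}$ for all $r'\ne r$. This gives $D_1,\dots,D_A$ of order less than $p$, with coefficients of degree less than $\sum_re_r\le2A\le n-p+2B$. By Lemma~\ref{lem:ops} and~\eqref{eq:Q}, $F=[D_1,\dots,D_A]\Delta^2$ lies in $\cQ_A$. Only permutations that preserve every group contribute to $\Gamma(F)$.

Let $c_r$ be the size of group $r$. In the local coordinates $x_i-w_r$, the polynomial $\Delta^2/\prod_{r<r'}(w_r-w_{r'})^{2c_rc_{r'}}$ converges coefficientwise, as $R\to\infty$, to the product of the squared Vandermonde determinants of the groups. So $\Gamma(F)$, divided by the same factor, converges to the $M$th power of the nonzero coefficient in Lemma~\ref{lem:cluster}.
\end{proof}

\subsection{Deriving the bound}\label{sec:bound}

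\begin{lemma}\label{lem:absent}
If $Mc\ge6.2\,(n+p)\,p^{2/3}$, then $\Gamma$ vanishes on $\cS_A$.
\end{lemma}

\begin{proof}
Let $D_k=\sum_jg_{kj}\partial^j\in\cD_{n-1}$ for $1\le k\le A$. For any polynomial $P$,
\[
[D_1,\dots,D_A](P\Delta^2)=\sum_{\alpha\in\{0,\dots,p-1\}^A}\det\big[g_{k\alpha_i}(x_i)\big]_{i,k}\cdot\partial^\alpha(P\Delta^2).
\]
By~\eqref{eq:S} it suffices to show that $\Gamma$ kills every term. Suppose that it does not kill the term $\alpha$. Let $\rho$ be the average of $p-\alpha_i$ over the $Mc$ variables in the groups of size $c$.

The polynomial $P\Delta^2$ vanishes to order at least $c(c-1)$ where all variables of such a group equal $w_r$. So within the group $|\lambda|+\sum_i\alpha_i\ge c(c-1)$, and~\eqref{eq:degree} gives
\[
\rho<3.1\,p^{2/3}.
\]

On the other hand, $\deg g_{kj}<n+p$ by Lemma~\ref{lem:ops}. The rows of the determinant with $\alpha_i=j$ therefore span a space of dimension at most $n+p$, and each value $j$ occurs at most $n+p$ times in $\alpha$. So the $l$th smallest of the $Mc$ positive integers $p-\alpha_i$ is at least $l/(n+p)$. It follows that
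\[
\rho>\frac{Mc}{2(n+p)}\ge3.1\,p^{2/3},
\]
a contradiction.
\end{proof}

Choose the least $M$ allowed by Lemma~\ref{lem:absent}. For $n\ge100p$ we have
\[
Mc<6.2\,(n+p)\,p^{2/3}+p^{4/3}<6.28\,np^{2/3}=6.28\,Np^{-1/3}.
\]
Lemmas~\ref{lem:present} and~\ref{lem:absent} now give the first assertion of Theorem~\ref{thm:main}.

\subsection{Nonvanishing of $\Psi$}

Fix $m$ and $p$. The definition of $\Psi$ and Lemma~\ref{lem:ops} make sense for every $n\ge1$. Write $\Psi_n=[D_1,\dots,D_N]\Delta^m$, where the $D_i$ form a basis of $\cD_{n-1}$.

\paragraph{The case $n=1$.} In homogeneous coordinates, with $\Delta=\prod_{i<j}(u_iv_j-u_jv_i)$, we have $\Psi_1=\pm\Delta(\partial)\Delta^m$. This is nonzero, because $\Delta(\partial)^m\Delta^m$ is a positive number. For the same reason $[1,\partial,\dots,\partial^{p-1}]\Delta^m\ne0$ in affine coordinates. Both are homogeneous of degree $(m-1)\binom p2$ in $x_1,\dots,x_p$. Fix a form $Q$ of this degree such that
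\[
Q(\partial)\Psi_1\ne0,\qquad \kappa:=Q(\partial)[1,\partial,\dots,\partial^{p-1}]\Delta^m\ne0 .
\]

\paragraph{Coordinates.} Let $w_1,\dots,w_n$ be distinct and $G=\prod_r(x-w_r)$. Let $\cE$ be the space of operators $\sum_{j<p}g_j\partial^j$ with
\[
g_j=\sum_{r=1}^n\frac{b_{jr}}{x-w_r}+\sum_{k=0}^{j-1}c_{jk}x^k .
\]
It has dimension $N+\binom p2$, and by Lemma~\ref{lem:ops} it contains the $N$-dimensional space $\cE_0=G^{-1}\cD_{n-1}$.

Put $L=m(N-1)$. Operators in $\cD_{n-1}$ send $\cP_L$ into $\cP_{L+n-p}$, so those in $\cE_0$ send $\cP_L$ to functions that are $O(x^{L-p})$ at infinity. Writing $[x^k]$ for a Laurent coefficient at infinity, we see that the $\binom p2$ functionals
\[
\eta_{il}=\sum_j(L-i)_j\,[x^{j+l-p}]g_j,\qquad0\le i<l<p,
\]
vanish on $\cE_0$. They are linearly independent. Indeed, when all $b_{jr}=0$, those with a given $l$ involve only the coordinates $c_{j,j+l-p}$ with $p-l\le j<p$. Their matrix $\big((L-i)_j\big)$ is equivalent to a Vandermonde matrix after row $i$ is divided by $(L-i)_{p-l}\neq0$. Let $\eta$ be the wedge product of all $\eta_{il}$. Then an alternating $N$-form $\Omega$ on $\cE$ is nonzero on $\cE_0$ if and only if $\Omega\wedge\eta\ne0$.

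Divide the $N$ variables into $n$ groups of size $p$. Define $\Omega(D_1,\dots,D_N)$ as follows. Multiply $[D_1,\dots,D_N]\Delta^m$ by $x_i-w_r$ for each variable $x_i$ of each group $r$. Apply $Q(\partial)$ in each group, set the variables of group $r$ equal to $w_r$, and divide by $\Delta(w)^{mp^2}$. Define the rational function $Z_n(w)$ by
\[
\Omega\wedge\eta=\kappa^nZ_n(w)\,\bigwedge_r\bigwedge_jb_{jr}\wedge\bigwedge_{j,k}c_{jk}.
\]
If $\Psi_n=0$, then $\Omega$ vanishes on $\cE_0$ and $Z_n=0$. Also $Z_1(0)\ne0$, since $Q(\partial)\Psi_1\ne0$.

\paragraph{Only boundedly many groups are exceptional.} Let $\ell^r_{jk}$ be the $k$th Taylor coefficient of $(x-w_r)g_j$ at $w_r$, so that $\ell^r_{j0}=b_{jr}$. Then
\[
\Omega=\sum_{I_1,\dots,I_n}\gamma(I_1,\dots,I_n)\bigwedge_r\bigwedge_{(j,k)\in I_r}\ell^r_{jk},
\]
where each $I_r$ is a set of $p$ pairs. The number $\gamma$ is obtained by applying $Q(\partial)\big[(x-w_r)^k\partial^j:(j,k)\in I_r\big]$ to $\Delta^m$ in each group, evaluating, and dividing by $\Delta(w)^{mp^2}$.

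Since $\Delta^m$ vanishes to order $m\binom p2$ in each group, $\gamma=0$ unless $\sum_{I_r}(j-k)\ge\binom p2$ for every $r$. This leaves a finite list of sets, independent of $n$. Call group $r$ \emph{ordinary} if $I_r=\{(j,0):j<p\}$, and \emph{exceptional} otherwise. An exceptional set on the list must contain a pair with $k>0$, and so it has $\sum_{I_r}j>\binom p2$. The functionals $\ell^r_{jk}$ with a given $j$ depend on only $n+j$ coordinates. A nonzero term thus has
\[
\sum_r\sum_{I_r}j\le n\binom p2+\sum_{j<p}j^2,
\]
so its set $X$ of exceptional groups has at most $\sum_{j<p}j^2$ elements.

\paragraph{Polynomial dependence on $n$.} In an ordinary group, every derivative must fall on the factors of $\Delta^m$ internal to the group, and this contributes $\kappa$. By the Leibniz rule, $\kappa^{-n}\gamma$ is therefore a polynomial in the quantities
\[
(w_r-w_{r'})^{-1}\quad(r,r'\in X),\qquad\sum_{r'\notin X}(w_r-w_{r'})^{-k}\quad(r\in X,\ k\ge1),
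\]
and this polynomial depends only on the sequence of exceptional sets. An ordinary group also contributes the full product $\bigwedge_jb_{jr}$, so we may set $b_{jr}=0$ for $r\notin X$ in all other factors of $\Omega\wedge\eta$. What remains is a determinant of size $p|X|+\binom p2$. Its entries are fixed polynomials in $L$, $w_r$ and $(w_r-w_{r'})^{-1}$, with $r,r'\in X$.

Expanding the products of sums, we obtain for every $n\ge1$
\[
Z_n(w)=\sum_{k\le k_0}\ \sum_{r_1<\dots<r_k}z_k(w_{r_1},\dots,w_{r_k};n).
\]
Here $k_0$ is independent of $n$, and each $z_k$ is a fixed polynomial in $n$, the $w$'s and their inverse differences. Expand in the region $|w_1|\ll\dots\ll|w_n|$ and take the constant term. The constant term of $z_k(w_{r_1},\dots,w_{r_k};n)$ does not depend on the indices, so the result is $\sum_k\binom nk\operatorname{CT}z_k$. This is a polynomial in $n$ whose value at $n=1$ is $Z_1(0)\ne0$. It has finitely many roots, which completes the proof of Theorem~\ref{thm:main}. \qed

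\subsection{Saturation before projection}

In this subsection $\cR_k$ denotes the polynomials in $x_1,\dots,x_a$ of degree at most $k$ in each variable.

\begin{lemma}\label{lem:kernel}
Let $q\ge1$ and $b\ge a$ be integers, and let
\[
K(x,y)=\prod_{i=1}^a\prod_{l=1}^b(x_i-y_l)^{q-\delta_{il}} .
\]
Then the polynomials $K(\,\cdot\,,y)$, $y\in\C^b$, span $\cR_{qb-1}$.
\end{lemma}

\begin{proof}
Let $s_{ij}$ exchange $x_i$ and $x_j$, and consider the Dunkl operators
\[
T_i=\partial_i-q\sum_{j\ne i}\frac{1-s_{ij}}{x_i-x_j}.
\]
They preserve each $\cR_k$. We use the following known facts~\cite{dunkl,ddo}. The $T_i$ commute, and the form $(f,g)=(f(T)g)(0)$ is symmetric. It is degenerate only at certain non-integer values of $q$, so here it is nondegenerate.

\emph{The span is stable.} Put $u_{il}=(x_i-y_l)^{-1}$, and let $T_i^y$ be the Dunkl operators in the variables $y$. We have
\[
1-\frac{u_{ij}u_{ji}}{u_{ii}u_{jj}}=(x_i-x_j)(y_j-y_i)u_{ij}u_{ji},\qquad1-\frac{u_{il}}{u_{ii}}=(y_i-y_l)u_{il}.
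\]
For $i\le a$ these identities give
\begin{align*}
T_iK/K&=q\sum_{l\le b}u_{il}-u_{ii}-q\sum_{j\le a}(y_j-y_i)u_{ij}u_{ji},\\
T^y_iK/K&=-q\sum_{j\le a}u_{ji}+u_{ii}+q\sum_{j\le a}(x_i-x_j)u_{ij}u_{ji}-q\sum_{l>a}u_{il}.
\end{align*}
The two lines add up to zero, because $\big((x_i-y_j)-(x_j-y_i)\big)u_{ij}u_{ji}=u_{ji}-u_{ij}$. So the span of the $K(\,\cdot\,,y)$ is stable under every $T_i$. It contains $\omega=K(x,0)=(x_1\cdots x_a)^k$, where $k=qb-1$. It remains to show that the ideal $J=\{f:f(T)\omega=0\}$ has codimension $(k+1)^a=\dim\cR_k$.

\emph{Elements of $J$.} Treat $q$ as a variable for a moment, and let $F_i=(1-tx_i)^{-1}\prod_j(1-tx_j)^q$. Direct substitution shows $T_jF_i=0$ for $j\ne i$. At our integer $q$ the coefficient of $t^{k+1}$ in $F_i$ vanishes, since $k+1\ge qa$. So its derivative in $q$ is also killed by all $T_j$ with $j\ne i$. Up to sign, that derivative is
\[
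\varphi_i=\sum_{j=1}^a\int_0^{x_j}\frac{z^eH(z)^q}{z-x_i}\,dz,\qquad H(z)=\prod_l(z-x_l),\quad e=k+1-qa\ge0,
\]
as one sees by expanding $\log(1-tx_j)$. Thus $\varphi_i$ is orthogonal to every monomial other than $x_i^{k+1}$, and in particular to $\cR_k$. Then $(f,\varphi_i(T)\omega)=(\varphi_i,f(T)\omega)=0$ for all $f$, so $\varphi_i\in J$.

\emph{The $\varphi_i$ have no common zero $x\ne0$.} Let $\zeta_1,\dots,\zeta_r$ be the distinct nonzero coordinates of $x$. Let $W$ be the $r$-dimensional span of the polynomials $z^eH^q/(z-\zeta_l)$. Suppose $g\in W$ and $\int_0^{\zeta_l}g=0$ for all $l$. Then $\int_0^zg$ is divisible by $z^{e+1}H^q$ but has smaller degree, so $g=0$. Hence the $r$ functionals $\int_0^{\zeta_l}$ are independent on $W$. It follows that $\sum_j\int_0^{x_j}$ is nonzero on $W$, that is, some $\varphi_i(x)\ne0$.

The quotient by $(\varphi_1,\dots,\varphi_a)$ is therefore a complete intersection. It has vector space dimension $(k+1)^a$, and its socle is its one-dimensional part of degree $ak$. A strictly larger ideal would contain all forms of degree $ak$. By nondegeneracy $J$ does not, so $J=(\varphi_1,\dots,\varphi_a)$.
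\end{proof}

Let $U_q$ be the span of the polynomials $\prod_i(x_i-w)^q$, $w\in\C$. The cases $b=a$ and $b=a+1$ give $U_q\cR_{qa-1}=\cR_{qa+q-1}$. Since $\cR_k\cR_l=\cR_{k+l}$, we conclude that
\begin{equation}\label{eq:mult}
U_q\,\cR_k=\cR_{k+q}\qquad\text{for all }k\ge qa-1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:un}]
If $A>n$, then $\cQ_A^{\mathrm{un}}$ contains a state with $n+1$ particles in the component $\varepsilon_0$. No function~\eqref{eq:laplace} has such a component, so saturation fails.

Let $A=n$. Choose distinct points $w_1,\dots,w_n$ and nonzero vectors $\tau_1,\dots,\tau_n\in\C^p$. Place $p-1$ of the other particles at each $w_l$, and contract them with a basis of the annihilator of $\tau_l$. The orbitals killed by these $B$ independent functionals have the basis $\tau_l\prod_{r\ne l}(x-w_r)$, $1\le l\le n$. So the resulting column is a nonzero multiple of $\Delta(x)^m$ times the antisymmetrization of
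\[
K(x,w)\,\tau_1\otimes\dots\otimes\tau_n,\qquad a=b=n,\quad q=m(p-1)+1 .
\]
Tuples of distinct points are dense and $qn-1=n-1+mB$. By Lemma~\ref{lem:kernel} these columns span $\cQ_n^{\mathrm{un}}$.

Finally let $A<n$, and assume saturation for $A+1$. Put $k=n-1+m(B-1)$, and let $f_1,\dots,f_A\in\cP_{k-1}\otimes\C^p$. Then $\cS^{\mathrm{un}}_{A+1}$ contains $\Delta^m\cdot(x-w)f_1\wedge\dots\wedge(x-w)f_A\wedge\varepsilon_0$. Placing the last particle at $w$ shows that
\[
\Delta^m\prod_i(x_i-w)^{m+1}\cdot f_1\wedge\dots\wedge f_A\in\cS^{\mathrm{un}}_A .
\]
Since $n\ge A+1$ and $B\ge A+1$, we have $k-1\ge(m+1)A-1$. By~\eqref{eq:mult} these functions span $\cQ_A^{\mathrm{un}}$.
\end{proof}

\section{An Example with Three Levels}

With more attached flux, the obstruction can be exhibited for small $p$ by a single integral.

\begin{theorem}\label{thm:small}
If $m\ge2p-2$ and $n+3\le A\le N/2$, then $\cS_A\ne\cQ_A$.
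\end{theorem}

For $p=3$ and $m=4$, that is, $\nu=3/13$, this range is nonempty whenever $N\ge18$.

\begin{proof}
Consider the functional
\[
\Gamma(F)=\int_{0<x_1<\dots<x_{n+1}<1}F(x_1,\dots,x_{n+1},0,1,\dots,A-n-2)\,dx_1\cdots dx_{n+1}.
\]
By Lemma~\ref{lem:ops}, $\cQ_A$ contains $[1,x,\dots,x^{A-1}]\Delta^m=\pm\Delta^{m+1}$. This function has constant sign on the domain of integration, so $\Gamma$ is nonzero on $\cQ_A$.

An element of $\cS_A$ has the form $\sum_\alpha(\pi_{\alpha_1}\otimes\dots\otimes\pi_{\alpha_A})F_\alpha$, where the $F_\alpha$ are the components of an element of $\cS^{\mathrm{un}}_A$. By~\eqref{eq:laplace}, each $F_\alpha$ is divisible by $\Delta^m$, and $F_\alpha=0$ if $\alpha_1=\dots=\alpha_{n+1}=0$.

In every other term, $\alpha_i\ge1$ for some $i\le n+1$. By~\eqref{eq:pi}, $\pi_{\alpha_i}=\partial\circ D$ with $D$ of order $p-2$. Integrate in $x_i$ first. Each boundary term sets $x_i$ equal to a neighboring variable, possibly the one fixed at $0$ or $1$. These two variables have been differentiated at most $(p-2)+(p-1)<m$ times in total, so the boundary term vanishes. Thus $\Gamma$ vanishes on $\cS_A$.
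\end{proof}

\section{Discussion}

\subsection{Proof limitations}

The bound $p\ge2000$ comes from Lemma~\ref{lem:cluster}, which gives up about $p^{2/3}$ derivatives per particle in order to isolate one permutation. We do not expect it to be close to the truth. Our results refute Conjecture~\ref{conj} as a statement about the series, but they do not decide the projected states at $\nu=2/5$ and $\nu=3/7$.

We use the exact projection on the sphere, as in~\cite{srb}, and make no claim about approximate projections. The missing states that we construct have more than $N/p$ particles. They do not contradict the use of quasihole counting for a fixed small $A$.

\subsection{Open Questions}

\paragraph{The first counterexample} What is the least $p$ for which Conjecture~\ref{conj} fails? Theorems~\ref{thm:un} and~\ref{thm:small} suggest $p=3$, at a size beyond the nine particles tested in~\cite{srb}.

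\paragraph{The threshold after projection} For large $p$, saturation ends no later than $A=O(Np^{-1/3})$. Before projection it ends exactly at $N/p$. It would be interesting to know whether $\cS_A=\cQ_A$ for all $A\le N/p$, which is a natural corrected form of the conjecture.

\end{document}
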